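\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\gph}{\mathcal{G}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\unc}{\mathrm{unc}}

\begin{document}

\title{Haar tight framelets on hierarchical partitions:\\ the sharp $L_p$ constant and higher vanishing moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiao and Zhuang proved that the weighted differences of sibling blocks in a hierarchical partition of a compact set $K\subseteq\R^d$, together with a constant function, form a tight frame for $L_2(K)$. We prove that the frame expansion converges unconditionally in $L_p(K)$ for all $1<p<\infty$, and that for every partition its unconditional constant is exactly $\max\{p-1,1/(p-1)\}$. No basis or Schauder frame of $L_p(K)$ has a smaller constant. For vector-valued functions the constant is exactly the UMD constant of the target space. The proof realizes the redundant system as a conditional expectation of an orthonormal martingale difference sequence. We also extend the construction, by a determinant formula, to tight framelets with any number of vanishing moments. Each framelet is supported on a number of sibling blocks that is optimal in general. On convex blocks these systems obey $L_p$ bounds that do not depend on the number, sizes or shapes of the children.

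\medskip
\noindent\textbf{Keywords:} directional Haar tight framelets, hierarchical partitions, unconditional constants, martingale transforms, vanishing moments, digraph signals.
\end{abstract}

\section{Introduction and motivation}
\label{sec:intro}

Nested partitions provide a notion of scale on domains that have no translations or dilations, such as bounded sets, surfaces and graphs. Multiscale systems built on them are local and explicit. Allowing such a system to be redundant makes it possible to treat all children of a block symmetrically and to resolve more directions. The directional Haar framelets of \cite{LCSHT,HLZ} are the basic example; see also \cite{AKPS}.

Throughout, a countable set $X\subseteq L_2(K)$ is called a \emph{tight frame} if $\|f\|_2^2=\sum_{h\in X}|\la f,h\ra|^2$ for all $f\in L_2(K)$. An equivalent condition is that
\begin{equation}\label{eq:expansion}
f=\sum_{h\in X}\la f,h\ra h
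\end{equation}
in $L_2(K)$ for all such $f$. Suppose that a block $B$ of a hierarchical partition of $K$ has children $B_1,\ldots,B_{c_B}$, and put $b_\ell=|B_\ell|/|B|$. Xiao and Zhuang \cite{XZ} attach to $B$ the functions
\begin{equation}\label{eq:psi}
\psi_B^{(i,k)}:=\sqrt{b_k}\,\frac{\chi_{B_i}}{\sqrt{|B_i|}}-\sqrt{b_i}\,\frac{\chi_{B_k}}{\sqrt{|B_k|}},\qquad 1\le i<k\le c_B .
\end{equation}
Their main result \cite[Theorem~1]{XZ} states that all these functions, together with $\varphi_0:=\chi_K/\sqrt{|K|}$, form a tight frame for $L_2(K)$. Li, Feng and Zhuang \cite{LFZ} later allowed general filter matrices in place of the pairwise differences. Zheng and Zhuang \cite{ZZ} developed a parametrized version on graphs with data-adapted generalized vanishing moments, and the pairwise system continues to be used in graph learning \cite{FZ}. All of these results are Hilbert space results. We study two problems that they leave open.
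\begin{enumerate}
\item[1)] Does \eqref{eq:expansion} hold unconditionally in $L_p(K)$ for every partition, and with which constant?
\item[2)] Can the framelets have more vanishing moments, as proposed in the final remarks of \cite{XZ}, while remaining tight, stable in $L_p$, and supported on few siblings?
\end{enumerate}

For the first problem, let $\theta=(\theta_h)_{h\in X}$ range over the finitely supported scalar families with $|\theta_h|\le1$, and define
\begin{equation}\label{eq:T}
T_\theta f:=\sum_{h\in X}\theta_h\la f,h\ra h,\qquad
\unc_p(X):=\sup_\theta\|T_\theta\|_{L_p\to L_p}.
\end{equation}
Thus $\unc_p(X)$ is the largest factor by which the $L_p$ norm can grow when coefficients are deleted, shrunk, or changed in sign. Write $p'=p/(p-1)$ and $p^*=\max\{p,p'\}$. Burkholder \cite{B84,B88} proved that the constant of the classical Haar basis is $p^*-1$. His bound applies to every orthonormal martingale difference sequence, including the unbalanced Haar bases of \cite{GS}. To obtain it in higher dimensions, Dragi\v cevi\'c, Petermichl and Volberg \cite{DPV} replaced the tensor-product Haar basis by a basis of this kind. The functions \eqref{eq:psi}, however, are linearly dependent as soon as $c_B\ge3$, so they are not martingale differences in any order.

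Tightness alone gives no $L_p$ bound. L\'opez-S\'anchez, Martell and Parcet \cite{LMP} and Gulgowski, Kamont and Passenbrunner \cite{GKP} showed that even orthonormal Haar-type bases can fail to be unconditional when the splittings are not binary. If $\sup_Bc_B<\infty$, one can divide \eqref{eq:psi} into finitely many two-valued systems and apply \cite{LMP} to each. This gives a bound that grows with $\sup_Bc_B$. We show that the true value is $p^*-1$, with no restriction on the partition.

For the second problem, the natural spaces are Alpert's spaces of piecewise polynomials \cite{Alpert}. Orthonormal bases for them are known for general measures and partitions \cite{RSW,GMQ}. The closest $L_p$ result is that of \cite{GKP}, which proves unconditionality for binary splittings under a Remez-type condition. Non-binary splittings are handled there through a suitable binary refinement, with constants involving the maximal number of children. We construct tight frames that reduce to \eqref{eq:psi} for one vanishing moment and whose bounds do not involve that number.

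Our contributions are the following.
\begin{itemize}
\item For every hierarchical partition and every $1<p<\infty$, the system of \cite{XZ} satisfies \eqref{eq:expansion} unconditionally in $L_p(K)$, and $\unc_p(X)=p^*-1$. This is the least possible value for a Schauder frame. We also determine the constant for functions with values in any Banach space (Theorem~\ref{thm:sharp}). The scalar case $p=2$ is the theorem of Xiao and Zhuang.
\item For every $n\in\N$ and every hierarchical partition, we give an explicit tight frame with $n$ vanishing moments. Each framelet lives on at most $\binom{n+d-1}{d}+1$ siblings. For convex blocks we prove uniform $L_p$ and weak type $(1,1)$ bounds, and almost everywhere convergence for integrable functions (Theorem~\ref{thm:moments}). The number of siblings cannot be lowered in general (Theorem~\ref{thm:width}).
\end{itemize}

Section~\ref{sec:Lp} treats the first problem and Section~\ref{sec:moments} the second. Section~\ref{sec:digraph} gives a consequence for digraph signals, Section~\ref{sec:example} contains two examples, and Section~\ref{sec:remarks} has some remarks. Three lemmas are proved in Section~\ref{sec:proofs}.

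\section{Adaptive directional Haar tight framelets in $L_p$}
\label{sec:Lp}

Let $K\subseteq\R^d$ be compact, with Lebesgue measure $|K|>0$. As in \cite{XZ}, a \emph{hierarchical partition} of $K$ is a sequence $\{\cB_j\}_{j\in\N_0}$ with the following properties.
\begin{itemize}
\item[a)] $\cB_0=\{K\}$, and each $\cB_j$ is a finite family of measurable sets of positive measure (\emph{blocks}), with union $K$ and null pairwise intersections.
\item[b)] Each $B\in\cB_j$ is the union of $c_B\ge1$ blocks of $\cB_{j+1}$, its \emph{children}.
\item[c)] The largest diameter of a block of $\cB_j$ tends to $0$ as $j\to\infty$.
\end{itemize}
We ignore null sets, and we regard blocks of different levels as different even when they coincide as sets. Let $\Psi_B$ be the family \eqref{eq:psi}, and put
\[
X:=\{\varphi_0\}\cup\bigcup_{j\ge0}\bigcup_{B\in\cB_j}\Psi_B,\qquad
X_J:=\{\varphi_0\}\cup\bigcup_{0\le j<J}\bigcup_{B\in\cB_j}\Psi_B .
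\]

Let $Y\ne\{0\}$ be a Banach space. Scalars are either real throughout or complex throughout. For $f\in L_p(K;Y)$ we write $\la f,h\ra=\int_Kf\overline h\in Y$, and we define $\unc_p(X;Y)$ as in \eqref{eq:T}, using operator norms on $L_p(K;Y)$. Let $f_B$ be the mean of $f$ over $B$, and let $A_jf:=\sum_{B\in\cB_j}f_B\chi_B$. The operators $A_j$ are contractions, and by c), $A_jf\to f$ uniformly for continuous $f$. Hence $A_jf\to f$ in $L_p(K;Y)$ for every $f\in L_p(K;Y)$, $1\le p<\infty$.

For $1<p<\infty$, the \emph{UMD constant} $\beta_{p,Y}\in[1,\infty]$ is the least $\beta$ such that
\begin{equation}\label{eq:UMD}
\Big\|\sum_{t=0}^L\theta_td_t\Big\|_p\le\beta\,\Big\|\sum_{t=0}^Ld_t\Big\|_p
\end{equation}
for all scalars $|\theta_t|\le1$ and all finite $Y$-valued $L_p$ martingales with initial value $d_0$ and differences $d_1,\ldots,d_L$. The space $Y$ is called UMD if $\beta_{p,Y}<\infty$. We use two known facts, both of which can be found in \cite[Chapter~4]{HNVW}.
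\begin{itemize}
\item[(B)] If $Y$ is a Hilbert space, in particular the scalar field, then $\beta_{p,Y}=p^*-1$ (Burkholder \cite{B84,B88}).
\item[(M)] The constant $\beta_{p,Y}$ does not change if \eqref{eq:UMD} is required only for $d_0=0$ and $d_t=\varepsilon_tv_t(\varepsilon_1,\ldots,\varepsilon_{t-1})$, where the $\varepsilon_t$ are independent symmetric signs and $v_t:\{\pm1\}^{t-1}\to Y$ (Maurey \cite{Maurey}).
\end{itemize}

Our first lemma selects a random child of a block through a sequence of pairwise contests. The contest rule is that of the pivotal sampling method of Deville and Till\'e \cite{DT}. What we need from it is that the variances match the weights in \eqref{eq:psi} exactly. The proof is in Section~\ref{sec:proofs}. We write $e_1,e_2,\ldots$ for the standard unit vectors.

\begin{lemma}\label{lem:contest}
Let $b_1,\ldots,b_m>0$ have sum $1$. List the $M=\binom m2$ pairs $i<k$ in any fixed order as $(i_t,k_t)$, $1\le t\le M$. On a finite probability space there is an $\R^m$-valued martingale $x(0),\ldots,x(M)$ with $x(0)=(b_1,\ldots,b_m)$ such that
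\[
x(t)-x(t-1)=\eta_t(e_{i_t}-e_{k_t}),\qquad \E\eta_t^2=b_{i_t}b_{k_t}\qquad(1\le t\le M),
\]
and $\Prob(x(M)=e_\ell)=b_\ell$ for $1\le \ell\le m$.
\end{lemma}

The next lemma is the key step. It expands the normalized indicator of a random block in the framelet system, with coefficients that are orthonormal martingale differences.

\begin{lemma}\label{lem:dilation}
Assume $|K|=1$ and fix $J\in\N_0$. Enumerate $X_J$ as $h_0=\varphi_0,h_1,\ldots,h_L$, level by level and, within a level, block by block. On a finite probability space there are a real martingale with initial value $\xi_0=1$ and differences $\xi_1,\ldots,\xi_L$, and a random block $Q\in\cB_J$, such that $\E\xi_s\xi_t=\delta_{s,t}$, $\Prob(Q=B)=|B|$ for $B\in\cB_J$, and
\begin{equation}\label{eq:dilation}
\frac{\chi_Q}{|Q|}=\sum_{t=0}^L\xi_th_t .
\end{equation}
Moreover, for $f\in L_1(K;Y)$, $B\in\cB_J$ and $0\le t\le L$,
\begin{equation}\label{eq:two}
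f_Q=\sum_{s=0}^L\xi_s\la f,h_s\ra\qquad\text{and}\qquad \E(\xi_t\mid Q=B)=h_t|_B .
\end{equation}
\end{lemma}

\begin{proof}
For each block $B$ of level less than $J$, apply Lemma~\ref{lem:contest} to the relative measures of its children, with the pairs in the order of our enumeration. Take these martingales to be independent. The terminal value of the martingale of $B$ selects a child $B^+$ of $B$. Put $Q_0:=K$, $Q_{j+1}:=Q_j^+$ and $Q:=Q_J$. By induction, $\Prob(Q_j=B)=|B|$ for $B\in\cB_j$.

If $h_t=\psi_B^{(i,k)}$ with $B\in\cB_j$, let $\eta_t$ be the scalar increment that belongs to the pair $(i,k)$ in the martingale of $B$, and set
\[
\xi_t:=\mathbf 1_{\{Q_j=B\}}\,\frac{\eta_t}{\sqrt{|B|\,b_ib_k}} .
\]
Let $\mathcal F_t$ be generated by $\eta_1,\ldots,\eta_t$. By independence, $\E(\eta_t\mid\mathcal F_{t-1})=0$. The block $Q_j$ is determined by the increments of levels less than $j$, so it is $\mathcal F_{t-1}$-measurable and independent of $\eta_t$. Therefore $\E(\xi_t\mid\mathcal F_{t-1})=0$ and
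\[
\E\xi_t^2=|B|\cdot\frac{b_ib_k}{|B|\,b_ib_k}=1 .
\]
In particular, $\xi_0,\ldots,\xi_L$ are orthonormal.

Formula \eqref{eq:psi} can be rewritten as
\[
\psi_B^{(i,k)}=\sqrt{|B|\,b_ib_k}\,\Big(\frac{\chi_{B_i}}{|B_i|}-\frac{\chi_{B_k}}{|B_k|}\Big).
\]
Apply the linear map $x\mapsto\sum_\ell x_\ell\chi_{B_\ell}/|B_\ell|$ to the sum of all increments of the martingale of $B$. This gives
\[
\sum_{t:\,h_t\in\Psi_B}\xi_th_t=\mathbf 1_{\{Q_j=B\}}\Big(\frac{\chi_{B^+}}{|B^+|}-\frac{\chi_B}{|B|}\Big).
\]
The sum over $B\in\cB_j$ is $\chi_{Q_{j+1}}/|Q_{j+1}|-\chi_{Q_j}/|Q_j|$, and summing over $j<J$ proves \eqref{eq:dilation}.

Integrating \eqref{eq:dilation} against $f$ gives the first identity in \eqref{eq:two}. For the second, evaluate \eqref{eq:dilation} on $B\in\cB_J$, multiply by $\xi_t$, and take expectations. By orthonormality, the result is $\E(\xi_t\mathbf 1_{\{Q=B\}})/|B|=h_t|_B$.
\end{proof}

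By Naimark's theorem, every tight frame is an orthogonal projection of an orthonormal system. Lemma~\ref{lem:dilation} says more about $X_J$: the projection can be taken to be a conditional expectation, and the orthonormal system to consist of martingale differences. Both properties remain useful outside $L_2$.

A \emph{Schauder frame} of $L_p(K)$ is a sequence of pairs $(h_i,g_i)\in L_p(K)\times L_{p'}(K)$ such that $f=\sum_{i=1}^\infty\la f,g_i\ra h_i$ in norm for every $f\in L_p(K)$. The lower bound below adapts the classical blocking argument which shows that the Haar basis has the least unconditional constant among bases, due to Olevski\u\i{} and to Lindenstrauss and Pe\l czy\'nski \cite{Ol,LP}. We include the proof in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:lower}
Let $1<p<\infty$ and let $(h_i,g_i)_{i\ge1}$ be a Schauder frame of $L_p(K)$. Suppose that $\|\sum_{i\le\nu}\theta_i\la f,g_i\ra h_i\|_p\le C\|f\|_p$ for all $\nu\in\N$, all $|\theta_i|\le1$ and all $f\in L_p(K;Y)$. Then $C\ge\beta_{p,Y}$.
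\end{lemma}

We can now prove our main result.

\begin{theorem}\label{thm:sharp}
Let $\{\cB_j\}_{j\in\N_0}$ be any hierarchical partition of a compact set $K\subseteq\R^d$ with $|K|>0$, and let $1<p<\infty$.
\begin{itemize}
\item[\rm(a)] For every $f\in L_p(K)$, the series $\sum_{h\in X}\la f,h\ra h$ converges unconditionally to $f$ in $L_p(K)$, and
\[
\unc_p(X)=p^*-1 .
\]
No Schauder frame of $L_p(K)$ has a smaller unconditional constant.
\item[\rm(b)] For every Banach space $Y\ne\{0\}$ we have $\unc_p(X;Y)=\beta_{p,Y}$. The series converges unconditionally to $f$ for every $f\in L_p(K;Y)$ if and only if $Y$ is UMD.
\end{itemize}
\end{theorem}

\begin{proof}
After a dilation of $\R^d$ we may assume $|K|=1$. There are three steps.

1) \emph{Upper bound.} Given $\theta$, choose $J$ such that $\theta$ is supported in $X_J$. Use Lemma~\ref{lem:dilation}, and write $\theta_t=\theta_{h_t}$. By the second identity in \eqref{eq:two}, the value of $T_\theta f$ on $B\in\cB_J$ is
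\begin{equation}\label{eq:cond}
\E\Big(\sum_{t=0}^L\theta_t\xi_t\la f,h_t\ra\;\Big|\;Q=B\Big).
\end{equation}
Recall that $\Prob(Q=B)=|B|$. Jensen's inequality, then \eqref{eq:UMD}, and then the first identity in \eqref{eq:two} give
\[
\|T_\theta f\|_p^p\le\E\Big\|\sum_{t=0}^L\theta_t\xi_t\la f,h_t\ra\Big\|_Y^p
\le\beta_{p,Y}^p\,\E\|f_Q\|_Y^p=\beta_{p,Y}^p\|A_Jf\|_p^p\le\beta_{p,Y}^p\|f\|_p^p .
\]
Thus $\unc_p(X;Y)\le\beta_{p,Y}$.

2) \emph{Convergence.} Taking all $\theta_t=1$ in \eqref{eq:cond} and using \eqref{eq:two}, we obtain $\sum_{h\in X_J}\la f,h\ra h=A_Jf$. Also, $\la A_Jf,h\ra=0$ for $h\in X\setminus X_J$, since such an $h$ has mean zero and is supported in one block of $\cB_J$. Let $F\subseteq X$ be a finite set containing $X_J$. The operator $\sum_{h\in F}\la\cdot,h\ra h$ then fixes $A_Jf$. If $Y$ is UMD, step 1) yields
\[
\Big\|f-\sum_{h\in F}\la f,h\ra h\Big\|_p\le(1+\beta_{p,Y})\|f-A_Jf\|_p .
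\]
The right side tends to $0$ as $J\to\infty$, which proves unconditional convergence.

3) \emph{Lower bound.} By (B) and step 2), the pairs $(h,h)$, $h\in X$, form a Schauder frame of the scalar space $L_p(K)$. Lemma~\ref{lem:lower} gives $\unc_p(X;Y)\ge\beta_{p,Y}$ for every $Y$. Together with (B), it also gives the last assertion of (a). Finally, if all expansions in $L_p(K;Y)$ converge unconditionally, then $\sup_\theta\|T_\theta f\|_p<\infty$ for each $f$. By the uniform boundedness principle $\unc_p(X;Y)<\infty$, so $Y$ is UMD.
\end{proof}

The tight frame identity now takes the following form in $L_p$.

\begin{corollary}\label{cor:bilinear}
For all $f\in L_p(K)$ and $g\in L_{p'}(K)$, $1<p<\infty$,
\[
\la f,g\ra=\sum_{h\in X}\la f,h\ra\la h,g\ra,\qquad
\sum_{h\in X}|\la f,h\ra|\,|\la h,g\ra|\le(p^*-1)\|f\|_p\|g\|_{p'} .
\]
The constant is best possible for each hierarchical partition.
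\end{corollary}

\begin{proof}
The identity follows by pairing the expansion of $f$ with $g$. The sum of absolute values equals $\sup_\theta|\la T_\theta f,g\ra|$, so the best constant is $\unc_p(X)$.
\end{proof}

\section{Tight framelets with higher vanishing moments}
\label{sec:moments}

Fix $n\in\N$. Let $\Pi$ be the space of polynomials on $\R^d$ of total degree less than $n$, and let
\[
r:=\dim\Pi=\binom{n+d-1}{d}.
\]
A function has \emph{$n$ vanishing moments} if it is orthogonal to $\Pi$. For a block $B$, the space $\Pi(B):=\{q\chi_B:q\in\Pi\}$ has dimension $r$, because $|B|>0$. Choose a real orthonormal basis $\varphi_{B,1},\ldots,\varphi_{B,r}$ of $\Pi(B)$, and put
\[
P_Bf:=\sum_{i=1}^r\la f,\varphi_{B,i}\ra\varphi_{B,i},\qquad
P_j:=\sum_{B\in\cB_j}P_B,\qquad \cV_j:=\bigoplus_{B\in\cB_j}\Pi(B).
\]
Thus $P_j$ is the orthogonal projection onto $\cV_j$.

The filters come from the next lemma, proved in Section~\ref{sec:proofs}. For $r=1$, identity \eqref{eq:CB} is \cite[Lemma~1]{XZ}. In general it is a consequence of the Cauchy--Binet formula, of the same kind as the classical determinantal formulas for least squares (see \cite{BT}). The bound \eqref{eq:abs} is what will make our estimates independent of the number of children.

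\begin{lemma}\label{lem:det}
Let $U$ be a real $N\times r$ matrix with $U^\top U=\Id_r$ and rows $u_1,\ldots,u_N$. Write $U_R$ for the submatrix with rows in $R$. For $S=\{s_0<\cdots<s_r\}\subseteq\{1,\ldots,N\}$, define
\[
a_S:=\sum_{i=0}^r(-1)^i\det(U_{S\setminus\{s_i\}})\,e_{s_i}\in\R^N .
\]
Then $U^\top a_S=0$, and the weights $w_S=1$ satisfy
\begin{align}
\sum_Sw_S\,a_Sa_S^\top&=\Id_N-UU^\top,\label{eq:CB}\\
\sum_Sw_S\,|a_S(s)a_S(t)|&\le\delta_{s,t}+|u_s|\,|u_t|,\qquad1\le s,t\le N,\label{eq:abs}
\end{align}
where $|u_s|$ is the Euclidean norm. There are also weights $w_S\ge0$, at most $N^2$ of them nonzero, that satisfy \eqref{eq:CB} and \eqref{eq:abs}.
\end{lemma}

Let $B$ have children $B_1,\ldots,B_{c_B}$, and put $N:=rc_B$. List the functions $\varphi_{B_\ell,i}$ as $\gamma_1,\ldots,\gamma_N$. They are orthonormal and their span contains $\Pi(B)$. Hence the matrix $U:=(\la\gamma_s,\varphi_{B,i}\ra)_{s,i}$ satisfies $U^\top U=\Id_r$. Take any weights $w_S\ge0$ that satisfy \eqref{eq:CB} and \eqref{eq:abs}, and let $\Psi^n_B$ be the family
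\begin{equation}\label{eq:psin}
\psi_{B,S}:=\sqrt{w_S}\,\sum_{i=0}^r(-1)^i\det(U_{S\setminus\{s_i\}})\,\gamma_{s_i},
\end{equation}
indexed by the sets $S$ with $w_S>0$. The choice $w_S=1$ is explicit. The second choice in Lemma~\ref{lem:det} gives at most $r^2c_B^2$ framelets, so their number remains quadratic in $c_B$, as in \eqref{eq:psi}.

Let $X^n$ be the indexed family formed by $\varphi_{K,1},\ldots,\varphi_{K,r}$ and all the $\Psi_B^n$. Let $X_J^n$ be the subfamily in which only blocks $B$ of level less than $J$ are used. For $n=1$, with $\varphi_{B,1}=\chi_B/\sqrt{|B|}$ and $w_S=1$, we have $U=(\sqrt{b_\ell})_\ell$ and $X^1=X$.

Our $L_p$ estimates depend on the partition only through
\[
\kappa:=\sup_B\,|B|\,\Big\|\sum_{i=1}^r\varphi_{B,i}^2\Big\|_\infty
=\sup_B\ \sup_{0\ne q\in\Pi}\frac{|B|\,\|q\|_{L_\infty(B)}^2}{\|q\|_{L_2(B)}^2}\ \ge1 .
\]
If $n=1$, then $\kappa=1$ for every partition. If all blocks are convex, then $\kappa$ is bounded in terms of $n$ and $d$ only. Indeed, the inner supremum is affinely invariant. By John's theorem we may assume that $B$ lies between the centred balls of radii $1$ and $d$, and all norms on $\Pi$ are equivalent. If all blocks are boxes, tensor products of Legendre polynomials give $\kappa\le(\sum_{k<n}(2k+1))^d=n^{2d}$.

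\begin{theorem}\label{thm:moments}
Let $n\in\N$, and let $\{\cB_j\}_{j\in\N_0}$ be any hierarchical partition of $K$.
\begin{itemize}
\item[\rm(a)] The system $X^n$ is a tight frame for $L_2(K)$, and $X_J^n$ is a tight frame for $\cV_J$. Each function in $\Psi^n_B$ has $n$ vanishing moments and is supported on at most $r+1$ children of $B$.
\end{itemize}
Assume in addition that $\kappa<\infty$, and define $T_\theta$ by \eqref{eq:T} with $X^n$ in place of $X$.
\begin{itemize}
\item[\rm(b)] For all $\theta$, $f\in L_1(K)$ and $\lambda>0$,
\[
|\{|T_\theta f|>\lambda\}|\le17\kappa^2\,\|f\|_1/\lambda .
\]
\item[\rm(c)] For $1<p<\infty$, the constant $\unc_p(X^n)$ is bounded in terms of $p$ and $\kappa$ only. The expansion of every $f\in L_p(K)$ converges unconditionally to $f$ in $L_p(K)$.
\item[\rm(d)] For $f\in L_1(K)$, the expansion converges to $f$ almost everywhere and in $L_1(K)$ when it is summed level by level, in any order within each level.
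\end{itemize}
\end{theorem}

\begin{proof}
1) \emph{Tightness.} The support property is clear from \eqref{eq:psin}, and the vanishing moments follow from $U^\top a_S=0$. On the span of $\gamma_1,\ldots,\gamma_N$, the matrix of $P_B$ is $UU^\top$. So \eqref{eq:CB} says that
\[
\sum_{\psi\in\Psi^n_B}\la f,\psi\ra\psi=\sum_{\ell=1}^{c_B}P_{B_\ell}f-P_Bf .
\]
Summing over blocks, we get
\begin{equation}\label{eq:telescope}
\sum_{h\in X_J^n}\la f,h\ra h=P_Jf,\qquad\sum_{h\in X_J^n}|\la f,h\ra|^2=\|P_Jf\|_2^2 .
\end{equation}
For $f\in L_2(K)$ we have $\|f-P_Jf\|_2\le\|f-A_Jf\|_2\to0$. This proves (a). It follows that every $T_\theta$ is a contraction on $L_2(K)$.

2) \emph{A local estimate.} Let $B\in\cB_j$. By \eqref{eq:abs},
\[
\sum_{\psi\in\Psi_B^n}|\psi(x)\psi(y)|\le\sum_{s=1}^N|\gamma_s(x)\gamma_s(y)|+\rho(x)\rho(y),\qquad\rho:=\sum_{s=1}^N|u_s|\,|\gamma_s| .
\]
By the Cauchy--Schwarz inequality, the first sum on the right is at most $\kappa/|B_\ell|$ when $x$ and $y$ lie in the same child $B_\ell$. Otherwise it is zero. Let $I_\ell$ be the set of indices $s$ that belong to $B_\ell$. Since $\varphi_{B,i}\chi_{B_\ell}\in\Pi(B_\ell)$,
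\[
\sum_{s\in I_\ell}|u_s|^2=\sum_{i=1}^r\int_{B_\ell}\varphi_{B,i}^2\le\kappa\,\frac{|B_\ell|}{|B|}.
\]
On $B_\ell$ we therefore have $\rho^2\le(\sum_{s\in I_\ell}|u_s|^2)(\sum_{s\in I_\ell}\gamma_s^2)\le\kappa^2/|B|$. Consequently, for $f\in L_1(K)$,
\begin{equation}\label{eq:local}
\sum_{\psi\in\Psi_B^n}|\la f,\psi\ra|\,|\psi|\le\big(\kappa A_{j+1}|f|+\kappa^2A_j|f|\big)\chi_B .
\end{equation}
The Cauchy--Schwarz inequality also gives
\begin{equation}\label{eq:proj}
|P_Bf|\le\sum_{i=1}^r|\la f,\varphi_{B,i}\ra|\,|\varphi_{B,i}|\le\kappa\,\chi_BA_j|f| .
\end{equation}

3) \emph{Weak type.} We use a polynomial version of the non-doubling Calder\'on--Zygmund decomposition of \cite{LMP}, which is related to Gundy's decomposition \cite{Gundy}; compare also \cite{GKP}. We may assume $\|f\|_1\le\lambda|K|$, since otherwise (b) is trivial. Let $\cQ$ consist of the blocks $Q$ on which the mean of $|f|$ exceeds $\lambda$, while on every ancestor of $Q$ it does not. These blocks are disjoint, and each has a parent $\widehat Q$. Their union $\Omega$ satisfies $|\Omega|\le\|f\|_1/\lambda$. Since $A_j|f|\to|f|$ in $L_1$, we have $|f|\le\lambda$ almost everywhere outside $\Omega$. Write
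\[
f=g+\sum_{Q\in\cQ}z_Q,\qquad
z_Q:=f\chi_Q-P_{\widehat Q}(f\chi_Q),\qquad
g:=f\chi_{K\setminus\Omega}+\sum_{Q\in\cQ}P_{\widehat Q}(f\chi_Q).
\]
Put $\alpha_Q:=\int_Q|f|$. By \eqref{eq:proj}, $|P_{\widehat Q}(f\chi_Q)|\le\kappa\alpha_Q\chi_{\widehat Q}/|\widehat Q|$, so both series converge absolutely in $L_1$. Any two blocks are nested or disjoint, and the mean of $|f|$ on $\widehat Q$ is at most $\lambda$. Therefore
\[
\Big\|\sum_{Q\in\cQ}\alpha_Q\frac{\chi_{\widehat Q}}{|\widehat Q|}\Big\|_2^2
\le2\sum_{Q\in\cQ}\frac{\alpha_Q}{|\widehat Q|}\sum_{R\in\cQ:\,\widehat R\subseteq\widehat Q}\alpha_R
\le2\lambda\|f\chi_\Omega\|_1 .
\]
Also $\|f\chi_{K\setminus\Omega}\|_2^2\le\lambda\|f\chi_{K\setminus\Omega}\|_1$. The triangle and Cauchy--Schwarz inequalities now give
\[
\|g\|_2^2\le(1+2\kappa^2)\lambda\|f\|_1\le3\kappa^2\lambda\|f\|_1 .
\]

Fix $Q\in\cQ$, and let $j$ be the level of $\widehat Q$. The functions $\varphi_{K,i}$ and the framelets of level less than $j$ agree on $\widehat Q$ with elements of $\Pi$, so they are orthogonal to $z_Q$. For a framelet $\psi$ of level at least $j$, the vanishing moments give $\la z_Q,\psi\ra=\la f\chi_Q,\psi\ra$. If such a $\psi$ does not belong to $\Psi^n_{\widehat Q}$, then it either vanishes on $Q$ or is supported in $Q$. Hence
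\[
T_\theta z_Q=\sum_{\psi\in\Psi^n_{\widehat Q}}\theta_\psi\la f\chi_Q,\psi\ra\psi\qquad\text{on }K\setminus Q .
\]
By \eqref{eq:local}, the $L_1$ norm of the right side is at most $2\kappa^2\alpha_Q$. Since $T_\theta$ is a finite sum, it is continuous on $L_1$, and so $\int_{K\setminus\Omega}|T_\theta(f-g)|\le2\kappa^2\|f\|_1$. Chebyshev's inequality yields
\[
|\{|T_\theta f|>\lambda\}|\le|\Omega|+\frac{4\|g\|_2^2}{\lambda^2}+\frac2\lambda\int_{K\setminus\Omega}|T_\theta(f-g)|
\le(1+12\kappa^2+4\kappa^2)\frac{\|f\|_1}{\lambda}.
\]
This proves (b).

4) \emph{Convergence.} For $1<p<2$, the bound in (c) follows from (b) and the $L_2$ bound by Marcinkiewicz interpolation. For $p>2$ it follows by duality, because $T_\theta^*=T_{\overline\theta}$. By \eqref{eq:telescope} and the vanishing moments, every finite partial sum operator whose index set contains $X_J^n$ fixes $A_Jf\in\cV_J$. Unconditional convergence follows as in step 2) of the proof of Theorem~\ref{thm:sharp}.

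In an ordering as in (d), each partial sum after the first $r$ terms has the form $P_jf$ plus some terms of level $j$. By \eqref{eq:local} and \eqref{eq:proj}, its modulus is at most $2\kappa^2A_j|f|+\kappa A_{j+1}|f|$. Thus these partial sum operators are uniformly bounded on $L_1$. Their maximal operator is dominated by $3\kappa^2\sup_jA_j|f|$, which is of weak type $(1,1)$ by Doob's inequality. For $f$ in the dense subspace $\bigcup_J\cV_J$, the partial sums are eventually equal to $f$. Both assertions of (d) follow by density.
\end{proof}

For $n=1$ each framelet uses two siblings. We next show that the growth of this number with $n$ is forced by tightness, even for framelets that are not piecewise polynomial. Say that a tight frame for $L_2(K)$ has \emph{order $n$ and width at most $k$} if each of its elements either belongs to $\Pi(K)$, or has $n$ vanishing moments and is supported on at most $k$ children of one block. By Theorem~\ref{thm:moments}(a), width $r+1$ is always attainable.

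\begin{theorem}\label{thm:width}
For all $n,d\in\N$ there are a compact set $K\subseteq\R^d$ and a hierarchical partition of $K$, with $\kappa<\infty$, that admit no tight frame of order $n$ and width at most $r$. For $d=1$, the $m$-adic partition of $[0,1]$ has this property for every sufficiently large $m$.
\end{theorem}

\begin{proof}
Suppose that $Z$ is such a frame and that $\cB_1$ has $m>r$ blocks. Let $f\in\cV_1$. Assume that for every union $G$ of $r$ blocks of $\cB_1$ there is $q_G\in\Pi$ with $\|f-q_G\|_{L_2(G)}\le\tau$. Each $\psi\in Z\setminus\Pi(K)$ is supported in such a union $G$. Since $(f-q_G)\chi_G\in\cV_1$,
\[
|\la f-P_Kf,\psi\ra|=|\la(f-q_G)\chi_G,P_1\psi\ra|\le\tau\|P_1\psi\|_2 .
\]
The remaining elements of $Z$ are orthogonal to $f-P_Kf$. Applying tightness to an orthonormal basis of $\cV_1$ gives $\sum_{h\in Z}\|P_1h\|_2^2=\dim\cV_1=rm$. Hence
\begin{equation}\label{eq:width}
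\|f-P_Kf\|_2^2\le rm\,\tau^2 .
\end{equation}

For the first assertion, choose distinct points $y_0,\ldots,y_r\in\R^d$ such that interpolation from $\Pi$ is uniquely solvable at any $r$ of them. A generic choice works, because the interpolation determinant is a nonzero polynomial in the points. For small $\delta>0$, let $\cB_1$ consist of the closed cubes $C_0,\ldots,C_r$ of side $\delta$ centred at these points. Let $K$ be their union, and subdivide the cubes dyadically. All blocks other than $K$ are cubes, so $\kappa<\infty$.

Take $f=\delta^{-d/2}\chi_{C_0}$. At any $r$ of the centres, $\chi_{C_0}$ is interpolated by an element of $\Pi$ that does not depend on $\delta$. So we may take $\tau=O(\delta)$. On the other hand, as $\delta\to0$,
\[
\|f-P_Kf\|_2^2=\min_{q\in\Pi}\delta^{-d}\int_K|\chi_{C_0}-q|^2\longrightarrow
\min_{q\in\Pi}\Big(|1-q(y_0)|^2+\sum_{\ell=1}^r|q(y_\ell)|^2\Big).
\]
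The minima converge because the coefficients of these quadratic functionals on $\Pi$ converge and the limit has positive definite quadratic part. The limiting minimum is positive, since an element of $\Pi$ that vanishes at $y_1,\ldots,y_r$ is zero. This contradicts \eqref{eq:width} for small $\delta$.

For $d=1$ we have $r=n$. Let $\cB_1$ consist of $m$ equal subintervals of $[0,1]$, with midpoints $y_\ell$, and let $f$ equal $y_\ell^n$ on the $\ell$-th interval. For a union $G$ of $n$ of these intervals, put
\[
q_G(x):=x^n-\prod_{y_\ell\in G}(x-y_\ell)\in\Pi .
\]
This polynomial agrees with $f$ at the midpoints in $G$, and $|q_G'|\le2n$ on $[0,1]$. Thus $|f-q_G|\le n/m$ on $G$, and we may take $\tau^2=n^3/m^3$. The right side of \eqref{eq:width} is then $n^4/m^2$, which tends to $0$. The left side tends to the squared distance from $x^n$ to $\Pi$ in $L_2([0,1])$, which is positive. This is a contradiction for large $m$.
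\end{proof}

\section{Digraph signal representations}
\label{sec:digraph}

In \cite[Section~3]{XZ}, a weakly connected digraph $\gph$ with vertex set $V$ is associated with nested partitions $\cB_0,\ldots,\cB_J$ of $[0,1]^2$ into rectangles. The vertices $v$ correspond to distinct blocks $B_v\in\cB_J$, and a signal $f$ on $V$ is identified with $\sum_vf(v)\chi_{B_v}$. Its $L_p$ norm is then
\[
\|f\|_{p,\gph}=\Big(\sum_{v\in V}|f(v)|^p|B_v|\Big)^{1/p}.
\]
The number and the areas of the children are produced by a clustering algorithm and can be very uneven. Our results show that this has no effect on the bound for coefficient shrinkage.

\begin{corollary}\label{cor:digraph}
Let $1<p<\infty$, let $f$ be a signal on $\gph$, and let $(c_h)_{h\in X_J}$ satisfy $|c_h|\le|\la f,h\ra|$. Let $\tilde f(v)$ be the mean of $\sum_hc_hh$ over $B_v$. Then
\[
\|\tilde f\|_{p,\gph}\le(p^*-1)\|f\|_{p,\gph}.
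\]
With $X^n_J$ in place of $X_J$, the same estimate holds with a constant that depends only on $p$ and $n$.
\end{corollary}

\begin{proof}
Continue the partitions by dyadic subdivision of the rectangles. We have $\sum_hc_hh=T_\theta f$ for some $\theta$ with $|\theta_h|\le1$, and taking means over the blocks $B_v$ does not increase the $L_p$ norm. Now apply Theorem~\ref{thm:sharp}(a), or Theorem~\ref{thm:moments}(c) with $\kappa\le n^4$.
\end{proof}

The coefficients $c_h$ may depend on $f$ in any way, so the corollary covers hard and soft thresholding.

\section{Illustrative examples}
\label{sec:example}

\subsection{Example 1: directional framelets and tensor-product wavelets}

For the dyadic partition of $[0,1]^d$, the system $X$ consists of the directional Haar framelets of \cite{LCSHT,HLZ}. By Theorem~\ref{thm:sharp}, $\unc_p(X)=p^*-1$ in every dimension.

Compare this with the orthonormal tensor-product Haar basis $H_d$ on the same partition, which has $2^d-1$ wavelets per cube. Let $\psi=\chi_{[0,1/2)}-\chi_{[1/2,1]}$. The basis $H_d$ contains the $2^d$ functions $\omega_I(x)=\prod_{i\in I}\psi(x_i)$, $I\subseteq\{1,\ldots,d\}$. Their sum is $2^d\chi_{[0,1/2)^d}$, which has $L_p$ norm $2^{d(1-1/p)}$. For $p\ge2$, Khintchine's inequality provides signs $\varepsilon_I$ with $\|\sum_I\varepsilon_I\omega_I\|_p\le\sqrt{p-1}\,2^{d/2}$. Using duality for $p<2$, we obtain
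\[
\unc_p(H_d)\ge\frac{2^{d\,|1/2-1/p|}}{\sqrt{p^*-1}} .
\]
Thus, for fixed $p\ne2$, the constant of the tensor-product basis grows exponentially with $d$, while that of the directional framelets does not change.

\subsection{Example 2: two vanishing moments}

Let $d=1$ and $n=r=2$, and split $B=[-1,1]$ at $0$. Take $\varphi_{B,1}=1/\sqrt2$ and $\varphi_{B,2}=\sqrt{3/2}\,x$ on $B$, and
\[
\gamma_1=\chi_{[-1,0)},\quad\gamma_2=\sqrt3(2x+1)\gamma_1,\quad
\gamma_3=\chi_{[0,1]},\quad\gamma_4=\sqrt3(2x-1)\gamma_3 .
\]
Then
\[
U^\top=\frac1{2\sqrt2}\begin{bmatrix}2&0&2&0\\-\sqrt3&1&\sqrt3&1\end{bmatrix},
\]
and \eqref{eq:psin} with $w_S=1$ gives
\begin{align*}
\psi_{B,\{1,2,3\}}&=\tfrac14(-\gamma_1-2\sqrt3\,\gamma_2+\gamma_3),&
\psi_{B,\{1,2,4\}}&=\tfrac14(\gamma_4-\gamma_2),\\
\psi_{B,\{1,3,4\}}&=\tfrac14(\gamma_1-\gamma_3+2\sqrt3\,\gamma_4),&
\psi_{B,\{2,3,4\}}&=\tfrac14(\gamma_2-\gamma_4).
\end{align*}
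These functions are orthogonal to $1$ and $x$, and they form a tight frame for Alpert's two-dimensional detail space. For a split into $m$ equal intervals, the same formula gives framelets on at most three intervals each. By Theorem~\ref{thm:width}, two intervals do not suffice when $m$ is large.

\section{Final remarks}
\label{sec:remarks}

\begin{itemize}
\item[1)] The proof of Theorem~\ref{thm:sharp} applies on any atomless probability space with nested finite partitions that generate the $\sigma$-algebra up to null sets. In particular it covers the pairwise spherical framelets of \cite{LFZ}, normalized to have frame bound $1$. The upper bound holds also in the presence of atoms, for example on the vertex set of a finite graph.
\item[2)] The constants in Theorem~\ref{thm:moments} are not claimed to be sharp. We do not know the best unconditional constant for $n\ge2$. We have shown that $\kappa<\infty$ is sufficient for the $L_p$ results, and we do not claim that it is necessary.
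\item[3)] For $d\ge2$, the set $K$ in Theorem~\ref{thm:width} is disconnected. We have not determined the least width that suffices for all partitions of a cube into convex blocks.
\end{itemize}

\section{Proofs}
\label{sec:proofs}

It remains to prove Lemmas~\ref{lem:contest}, \ref{lem:lower} and \ref{lem:det}.

\begin{proof}[Proof of Lemma~\ref{lem:contest}]
Suppose that $x=x(t-1)$ has been constructed and is a probability vector. Write $(i,k)=(i_t,k_t)$. If $x_ix_k=0$, put $\eta_t=0$. Otherwise, conditionally on the past, let
\[
\eta_t=\begin{cases}
x_k&\text{with probability }x_i/(x_i+x_k),\\
-x_i&\text{with probability }x_k/(x_i+x_k).
\end{cases}
\]
Then $x(t):=x+\eta_t(e_i-e_k)$ is again a probability vector. In both cases $\eta_t$ has conditional mean $0$ and conditional second moment $x_ix_k$. In particular, $x(\cdot)$ is a martingale.

At a step $s<t$, the active pair differs from $(i,k)$. So at least one of the coordinates $i$ and $k$ is not involved in that step, and the other changes by an amount of conditional mean zero. The expectation of their product is therefore unchanged. Hence
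\[
\E\eta_t^2=\E\big(x_i(t-1)\,x_k(t-1)\big)=b_ib_k .
\]
After step $t$, at least one of the coordinates $i$ and $k$ is zero, and a zero coordinate stays zero. Since every pair occurs in the list, $x(M)$ has only one nonzero coordinate. Thus $x(M)\in\{e_1,\ldots,e_m\}$, and $\Prob(x(M)=e_\ell)=\E x_\ell(M)=b_\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
We may assume $|K|=1$. Put $S_\nu f:=\sum_{i\le\nu}\la f,g_i\ra h_i$, with $S_0=0$. Fix $L\in\N$, scalars $|\theta_t|\le1$ and maps $v_t:\{\pm1\}^{t-1}\to Y$ for $1\le t\le L$, and let $\delta>0$.

We choose integers $0=\nu_0<\nu_1<\cdots<\nu_L$ and measurable functions $\varepsilon_t:K\to\{\pm1\}$ by induction on $t$. For $\sigma\in\{\pm1\}^{t-1}$, let $D_\sigma:=\{(\varepsilon_1,\ldots,\varepsilon_{t-1})=\sigma\}$; for $t=1$ this is the single set $K$. Lyapunov's convexity theorem states that an atomless finite-dimensional vector measure has convex range. Apply it on $D_\sigma$ to the measure with density $(1,\overline{g_1},\ldots,\overline{g_{\nu_{t-1}}})$. It splits $D_\sigma$ into two sets of equal vector measure. Let $\varepsilon_t$ be $1$ on one of them and $-1$ on the other. Then $f_{t,\sigma}:=\varepsilon_t\chi_{D_\sigma}$ satisfies
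\[
\int_Kf_{t,\sigma}=0,\qquad S_\nu f_{t,\sigma}=0\quad(\nu\le\nu_{t-1}).
\]
Next choose $\nu_t>\nu_{t-1}$ such that $\|S_\nu f_{t,\sigma}-f_{t,\sigma}\|_p\le\delta$ for all $\nu\ge\nu_t$ and all $\sigma$. By construction, $\varepsilon_1,\ldots,\varepsilon_L$ are independent symmetric signs on $K$.

By hypothesis, $T:=\sum_{s=1}^L\theta_s(S_{\nu_s}-S_{\nu_{s-1}})$ has norm at most $C$ on $L_p(K;Y)$. When $T$ is applied to $f_{t,\sigma}$, the terms with $s<t$ vanish. The term with $s=t$ is within $\delta$ of $\theta_tf_{t,\sigma}$, and each later term has norm at most $2\delta$. Thus $\|Tf_{t,\sigma}-\theta_tf_{t,\sigma}\|_p\le2L\delta$. For
\[
d_t:=\varepsilon_tv_t(\varepsilon_1,\ldots,\varepsilon_{t-1})=\sum_\sigma f_{t,\sigma}v_t(\sigma)
\]
we conclude that
\[
\Big\|\sum_{t=1}^L\theta_td_t\Big\|_p\le C\,\Big\|\sum_{t=1}^Ld_t\Big\|_p+2L\delta\sum_{t,\sigma}\|v_t(\sigma)\|_Y .
\]
The two $L_p$ norms depend only on the joint law of the signs, and hence not on $\delta$. Let $\delta\to0$ and apply (M).
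\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
For $x\in\R^N$, let $[x\;U]$ be the $N\times(r+1)$ matrix with first column $x$. Expansion along that column gives $x^\top a_S=\det[x\;U]_S$. This vanishes when $x$ is a column of $U$, so $U^\top a_S=0$. By the Cauchy--Binet formula,
\[
\sum_S(x^\top a_S)^2=\det\begin{bmatrix}x^\top x&x^\top U\\U^\top x&\Id_r\end{bmatrix}=x^\top(\Id_N-UU^\top)x .
\]
(If $N=r$, the sum is empty and both sides are zero.) This is \eqref{eq:CB} with $w_S=1$. Its diagonal entries give \eqref{eq:abs} for $s=t$.

Next apply the Cauchy--Binet formula to $U$, and to $U$ with row $t$ deleted. With $R$ ranging over sets of $r$ rows, we get
\[
\sum_{R\ni t}(\det U_R)^2=1-\det(\Id_r-u_t^\top u_t)=|u_t|^2 .
\]
Let $s\ne t$. Only sets $S$ that contain both $s$ and $t$ contribute to \eqref{eq:abs}. For these, $|a_S(s)|=|\det U_{S\setminus\{s\}}|$, and the sets $S\setminus\{s\}$ are distinct and contain $t$. Hence $\sum_{S\ni s,t}a_S(s)^2\le|u_t|^2$. In the same way, $\sum_{S\ni s,t}a_S(t)^2\le|u_s|^2$. The Cauchy--Schwarz inequality now gives \eqref{eq:abs}.

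Finally, associate with $S$ the vector
\[
\Big(\big(a_S(s)a_S(t)\big)_{s\le t},\ \big(|a_S(s)a_S(t)|\big)_{s<t}\Big)\in\R^{N^2}.
\]
By Carath\'eodory's theorem for cones, the sum of these vectors is a nonnegative combination of at most $N^2$ of them. Use its coefficients as the weights $w_S$. The left sides of \eqref{eq:CB} and \eqref{eq:abs} are then the same as for $w_S=1$.
\end{proof}

\end{document}
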